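# Arithmetic of the Target Distribution and Run Length of the Detailed Balance Stopping Rule for Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cosma and Asgharian (2008) stop a Markov Chain Monte Carlo (MCMC) run when the relative difference between successive values of a quadratic statistic falls below $\epsilon$, and they compare samplers by the ratio of the resulting run lengths. We find the limiting distribution of the run length as $\epsilon\to0$ for ergodic reversible chains on a finite space with at least three states. The answer depends on the arithmetic of the target $\pi$. For almost every $\pi$ the run length is of order $\epsilon^{-2/3}$, with a limit law given by Brownian local times. For rational $\pi$, unless an exact tie occurs, it is $\epsilon^{-\Theta}$, where the exponent $\Theta$ remains random and has a limiting Beta distribution on $[2/3,1]$ with an explicit parameter. We apply these results to lazy samplers and to a three-state example. In both, the measure of efficiency favours the slower sampler.

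## 1. INTRODUCTION

Let $\pi_i=e^{-E_i}/Z$, $i=1,\dots,m$, be a distribution with known energies $E_i$ and unknown normalizing constant $Z$. An MCMC method approximates $\pi$ by the empirical distribution $\hat\pi$ of a Markov chain, and its user must decide when to stop.

The best understood rules stop when a confidence region becomes small. Glynn and Whitt (1992) prove their asymptotic validity, and Flegal and Gong (2015) and Vats, Flegal, and Jones (2019) develop relative and multivariate versions for MCMC. Under a functional central limit theorem, with a consistent variance estimator, the run length at tolerance $\epsilon$ is asymptotic to a constant times $\epsilon^{-2}$. The constant increases with the asymptotic variance of the sampler. Wu and Kawai (2025) review the subject, and Blanchet, Glynn, and Yang (2026) treat self-normalized rules.

Cosma and Asgharian (2008) propose a rule of a different kind. After $t$ draws they compute
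$$V_t=\frac tm\sum_{i=1}^m(f_i-\bar f)^2,\qquad f_i=\hat\pi_i/e^{-E_i},\qquad \bar f=\frac1m\sum_{i=1}^m f_i .$$
They inspect this statistic every $n$ draws and stop after
$$\tau_\epsilon=\min\{k\ge k_0:\ |V_{kn}-V_{(k-1)n}|<\epsilon V_{(k-1)n}\}$$
batches. Their rule has $k_0=2$; we allow any fixed $k_0\ge2$. Algorithm 1 is declared more efficient than algorithm 2 if
$$V^{(\epsilon)}_{1,2}=n_1\tau^{(1)}_\epsilon\big/\big(n_2\tau^{(2)}_\epsilon\big)<1 .$$

They show that $V_t$ converges in distribution to a weighted sum of $\chi^2$ variables. The statistic therefore never settles, and its limit law does not tell us when two successive values first nearly agree. We ask how long the rule runs and what $V^{(\epsilon)}_{1,2}$ measures. To our knowledge neither question has been studied. The nearest results concern visits of random walks to a small fixed neighbourhood (Pène and Saussol 2009; Pène, Saussol, and Zweimüller 2013). Here the set to be visited is curved and moving, and the walk has finitely many possible steps.

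Section 2 expresses the rule as a hitting problem and collects the limit theorems we need. Section 3 derives the law of $\tau_\epsilon$ for almost every target (Theorem 1) and for every rational target (Theorem 2). Section 4 gives two applications to the measure of efficiency. Section 5 compares the results with earlier work and states their limitations.

## 2. PRELIMINARIES

Throughout, $\{X_t,\ t\ge1\}$ is an irreducible, aperiodic chain on $m\ge3$ states whose transition matrix $P=(p_{ij})$ is in detailed balance with $\pi$. The law of $X_1$ is arbitrary, and $P$ and $n$ are fixed as $\epsilon\to0$. We write $\lesssim$ for an inequality up to a constant factor. We write $\preceq$ when a power of a logarithm is also allowed; this logarithm is $\log J$ unless another is specified.

Let $d=m-1$, let $H=\{z\in\mathbb R^m:\sum z_i=0\}$, and let $A$ be the orthogonal projection onto $H$. The matrix $G=A\operatorname{diag}(1/\pi_i)$ has kernel $\mathbb R\pi$. Let $N_k$ be the vector of state counts in the first $kn$ draws, and put $S_k=GN_k$. Then
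$$V_{kn}=|S_k|^2/(mZ^2kn).$$
The pair $(k,S_k)$ lies in the lattice
$$\mathcal L=\Big\{\Big(\tfrac1n\textstyle\sum_i u_i,\ Gu\Big):u\in\mathbb Z^m,\ n\text{ divides }\sum_i u_i\Big\}\subset\mathbb R\times H,$$
whose covolume we denote by $\Delta$.

Let $D_k=N_{k+1}-N_k$ be the counts in the next batch. Let $p(c)$ be the stationary probability that $D_k=c$, let $\mathcal C=\{c:p(c)>0\}$, and put $\xi_c=Gc$.

**Definition 1.** Put $F_c(k,z)=2\xi_c\cdot z+|\xi_c|^2-|z|^2/k$ and
$$\mathcal T_c=\{(k,z)\in\mathcal L:\ k\ge1,\ |F_c(k,z)|<\epsilon(1+1/k)|z|^2\}.\tag{1}$$
An index $k$ is an *alarm* if $(k,S_k)\in\mathcal T_{D_k}$. An index $k\ge k_0-1$ is a *tie* if $V_{(k+1)n}=V_{kn}>0$.

Since $|z+\xi_c|^2/(k+1)-|z|^2/k=F_c(k,z)/(k+1)$, the first alarm $k\ge k_0-1$ is $\tau_\epsilon-1$.

Let $\Sigma$ be the asymptotic covariance of $\sqrt t(\hat\pi-\pi)$, and put $\Gamma=nG\Sigma G^\top$. Let $B$ be Brownian motion on $H$ with covariance $\Gamma$, started at $0$, and let $g_t$ be the density of $B(t)$.

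**Lemma 1.** *The matrix $\Gamma$ is positive definite on $H$, and the following hold for every initial law.*

1. *Uniformly over $(k,z)\in\mathcal L$, as $k\to\infty$,*
$$\mathbb P(S_k=z,\ D_k=c)=\Delta\,p(c)g_k(z)+o(k^{-d/2}).$$
2. *For some $C$, we have $\mathbb P(|S_k|\ge r)\le Ce^{-r^2/(Ck)}$ and*
$$\mathbb P(S_k=z)\le\bar g(k,z):=Ck^{-d/2}e^{-|z|^2/(Ck)}.$$
3. *The chain can be coupled with $B$ so that $|S_{\lceil t\rceil}-B(t)|=O(\log t)$ almost surely.*

**proof:** The lattice local limit theorem (Kolmogorov 1949; Krámli and Szász 1983) states that $\mathbb P(S_k=z,X_{kn}=j)=\Delta\pi_jg_k(z)+o(k^{-d/2})$ uniformly, under two conditions. The matrix $\Sigma$ must be nondegenerate on $H$, and $(p_{ij}e^{\mathrm i\theta_j})$ must have spectral radius less than one unless all the $e^{\mathrm i\theta_j}$ coincide.

If the spectral radius is one, Wielandt's theorem gives unimodular $\omega,u_1,\dots,u_m$ with $\zeta_j:=e^{\mathrm i\theta_j}/\omega=u_i/u_j$ whenever $p_{ij}>0$. The product of the $\zeta_j$ along any closed path is then one. By detailed balance, $\zeta_i\zeta_j=1$ whenever $p_{ij}>0$. By aperiodicity there is a closed path of odd length, and pairing consecutive states on it gives $\zeta_i=1$ for one state, hence for all. If $\theta^\top\Sigma\theta=0$, then $\theta_j-\theta\cdot\pi=u_i-u_j$ whenever $p_{ij}>0$, for some real $u$. The same argument, written additively, shows that $\theta$ is constant. This verifies both conditions and proves part 1.

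The tail bound follows from the Poisson equation and Azuma's inequality. For the pointwise bound, split the path into halves. One half has displacement at least $|z|/2$. Apply the tail bound to that half and the local bound $O(k^{-d/2})$ to the other.

Theorem 1 of Bashtova and Shashkin (2022) gives a Brownian approximation with error $O(\log t)$ for a vector process with i.i.d. cycles whose durations and oscillations have an exponential moment. Taking the cycles between visits to the initial state gives part 3. *Q.E.D.*

## 3. RUN LENGTH AND THE ARITHMETIC OF THE TARGET

When $|z|\asymp\sqrt k$, condition (1) confines $2\xi_c\cdot z+|\xi_c|^2$ to an interval of length about $\epsilon k$ around $|z|^2/k$. For most targets these values are finely spread, whereas for rational targets they lie in an arithmetic progression. We treat the two cases in turn.

### 3.1 Typical targets

**Definition 2.** The target $\pi$ is *typical* if, for every nonzero $c\in\mathbb N_0^m$, the following hold with $\ell=G^\top Gc$ and some constant $C$.

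- **(T1)** $|\ell\cdot u|\ge|u|^{-m}/C$ for all nonzero $u\in\mathbb Z^m$.
- **(T2)** For $J\ge2$ and $U,\rho,\sigma\in[1/J,J]$, at most $C(\log J)^5U\rho^{d-1}\sigma$ nonzero $u\in\mathbb Z^m$ satisfy $|u|\le U$, $\operatorname{dist}(u,\mathbb R\ell)\le\rho$ and $|u\cdot\pi|\le\sigma$.
- **(T3)** $k|G(u+c)|^2\ne(k+1)|Gu|^2$ for all integers $k\ge1$ and nonzero $u\in\mathbb N_0^m$.

The definition involves neither $P$ nor $n$.

**Lemma 2.** *Lebesgue almost every $\pi$ in the simplex is typical.*

**proof:** Fix $c$, say with $c_1>0$, and put $x_j=1/\pi_j$. Then $\ell_j=x_j(c_jx_j-c\cdot x/m)$. At $x=(1,0,\dots,0)$ the Jacobian matrix of this homogeneous map is triangular, with diagonal entries $2c_1(1-1/m)$ and $-c_1/m$. Its determinant is therefore a nonzero polynomial. Almost all of the simplex is thus covered by countably many balls on which $\pi\mapsto\mathbb R\ell$ is bi-Lipschitz into projective space. We work in one such ball.

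The set where $|\ell\cdot u|<|u|^{-m}$ has measure $O(|u|^{-m-1})$, and the set where $\ell\cdot u=0$ is null. The Borel–Cantelli lemma gives (T1).

For fixed $u$, the condition $\operatorname{dist}(u,\mathbb R\ell)\le\rho$ confines $\pi$ to a set of diameter $O(\rho/|u|)$. The condition $|u\cdot\pi|\le\sigma$ confines it to a slab of the simplex of width $O(\sigma/|u|)$. The integral over $\pi$ of the count in (T2) is therefore
$$\lesssim\sum_{0<|u|\le U}\rho^{d-1}\sigma|u|^{-d}\lesssim U\rho^{d-1}\sigma .$$
For $J=2^j$ there are $O(j^3)$ dyadic triples $(U,\rho,\sigma)$. Markov's inequality with factor $j^5$, the Borel–Cantelli lemma and monotonicity give (T2).

The difference of the two sides in (T3) is a quadratic form in $x$. If $u_i>0$, the coefficient of $x_i^2$ is $(1-1/m)\{k(u_i+c_i)^2-(k+1)u_i^2\}$. This is nonzero because $(k+1)/k$ is not the square of a rational. So the form vanishes only on a null cone. *Q.E.D.*

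We next count the points of $\mathcal T_c$. Write $\xi=\xi_c$, which is nonzero by (T1), and decompose $z=z_1\xi/|\xi|+z'$ with $z'\in H\cap\xi^\perp\cong\mathbb R^{d-1}$. For large $J$ put $h=J^{1/50}$. Divide
$$[J,2J)\times[-J^{1/2}\log J,\ J^{1/2}\log J)^{d-1}$$
into congruent boxes $Q$, called *cells*. Each has side $a\asymp J^{3/4}/h$ in time and sides $b\asymp J^{1/4}/h$ in space. Denote its centre by $(k_Q,z'_Q)$ and its volume by $|Q|$. Put
$$\mathcal T_Q=\{(k,z)\in\mathcal T_c:(k,z')\in Q,\ |z_1|\le J^{1/2}\log J\},\qquad \mu_Q=\frac{\epsilon|z_Q'|^2|Q|}{\Delta|\xi|}.$$

**Lemma 3.** *If $\pi$ is typical and $\epsilon J^{3/2}$ is bounded, then $\sum_Q|\#\mathcal T_Q-\mu_Q|\preceq J^{d/2}/h$.*

**proof:** Put $\phi(k,z')=(|z'|^2/k-|\xi|^2)/(2|\xi|)$, so that $F_c=2|\xi|(z_1-\phi)-z_1^2/k$. Let $\phi_Q$ be the affine Taylor approximation of $\phi$ at the centre of $Q$, and define
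$$\Pi(w)=\{(k,z):(k,z')\in Q,\ |z_1-\phi_Q|\le w\},\qquad w_Q=\frac{\epsilon|z'_Q|^2}{2|\xi|},\qquad w_0=\frac{J^{-1/2}}h .$$
On $\mathcal T_Q$ and on $\Pi(w_Q+w_0)$ we have $|z_1|\preceq1$. There the three quantities $|\phi-\phi_Q|$, $z_1^2/k$ and $\epsilon\big|(1+1/k)|z|^2-|z_Q'|^2\big|$ are $\preceq w_0/h$. Hence, for large $J$,
$$\mathcal L\cap\Pi(w_Q-w_0)\subset\mathcal T_Q\subset\mathcal L\cap\Pi(w_Q+w_0).\tag{2}$$

Selberg's functions (Vaaler 1985) are continuous functions $\chi^-\le\mathbb I_{[-1/2,1/2]}\le\chi^+$ with Fourier transforms supported in $[-h,h]$ and $\int(\chi^+-\chi^-)=2/h$. With subscripts denoting coordinates, the indicator of the unit cube lies between
$$\prod_i\chi_i^+-\sum_i(\chi_i^+-\chi_i^-)\prod_{j\ne i}\chi_j^+\qquad\text{and}\qquad\prod_i\chi_i^+ .$$
Map the cube affinely onto $\Pi(w)$ and apply Poisson summation. For $w\ge w_0$ this gives
$$\big|\Delta\,\#(\mathcal L\cap\Pi(w))-2w|Q|\big|\lesssim w|Q|(1/h+R_Q),\tag{3}$$
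where $R_Q$ counts the nonzero points $\nu=(\nu_0,\nu_1,\nu')$ of the dual lattice $\mathcal L^*$ such that
$$|\nu_1|\le\frac h{w_0},\qquad\Big|\nu'+\frac{\nu_1z'_Q}{|\xi|k_Q}\Big|_\infty\le\frac hb,\qquad\Big|\nu_0-\frac{\nu_1|z'_Q|^2}{2|\xi|k_Q^2}\Big|\le\frac ha .\tag{4}$$

We bound the average of $R_Q$ over the cells. Group the $\nu$ by the dyadic size $U$ of $\max(|\nu_1|,J^{1/4})$, so that $U\lesssim h^2J^{1/2}$. If $\nu$ satisfies (4) for some cell, then $|\nu'|\preceq h^2UJ^{-1/2}$ and $|\nu_0|\preceq h^2U/J$. The map
$$\nu\mapsto u=\nu_0\mathbf 1+n\nu_1\ell/|\xi|+nG^\top\nu'$$
sends $\mathcal L^*$ injectively into $\mathbb Z^m$, and $u\cdot\pi=\nu_0$. By (T2), the group has
$$\preceq U\,(h^2UJ^{-1/2})^{d-1}\,h^2U/J$$
members.

For given $\nu$ and $k_Q$, the middle condition in (4) confines $z'_Q$ to a cube of side $O(h^2J^{3/4}/|\nu_1|)$, and this length is $\gtrsim b$. So $\nu$ is counted by a fraction $\lesssim(h^2J^{1/4}/U)^{d-1}$ of the cells; the bound is trivial when $|\nu_1|\le J^{1/4}$. Multiplying and summing over $U$, the average of $R_Q$ is
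$$\preceq h^6(h^4J^{-1/4})^{d-1}\le h^{10}J^{-1/4}\le1/h .$$

By (2) and (3), $|\#\mathcal T_Q-\mu_Q|\preceq|Q|J^{-1/2}(1/h+R_Q)$. When $w_Q<2w_0$ we use zero as the lower bound for the count. Since $\sum_Q|Q|\preceq J^{(d+1)/2}$, the lemma follows. *Q.E.D.*

Define the local times and their weighted sum by
$$L_t^c=\lim_{\delta\downarrow0}\frac1{2\delta}\int_0^t\mathbb I(|\xi_c\cdot B(s)|<\delta)\,ds,\qquad \Lambda_t=\sum_{c\in\mathcal C}p(c)\int_0^t|B(s)|^2\,dL_s^c .$$
Since $d\ge2$, $B$ does not return to the origin, and so $0<\Lambda_1<\infty$ almost surely. By scaling, $\Lambda_t$ has the law of $t^{3/2}\Lambda_1$.

**Theorem 1.** *If $\pi$ is typical, then for every $t>0$,*
$$\lim_{\epsilon\to0}\mathbb P(\epsilon^{2/3}\tau_\epsilon>t)=\mathbb E\exp(-t^{3/2}\Lambda_1).$$
*Equivalently, $\epsilon^{2/3}\tau_\epsilon\xrightarrow{\mathcal D}T=(\mathcal E/\Lambda_1)^{2/3}$, where $\mathcal E$ is a standard exponential variable independent of $B$.*

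**proof:** Put $K=\epsilon^{-2/3}$. We show that alarms on the time scale $K$ do not cluster, and then compute the factorial moments of their number.

*Step 1: early alarms.* For $J\le K$, Lemmas 1 and 3 bound the probability of an alarm in $[J,2J)$ by a constant times
$$J^{-d/2}\sum_{c,Q}\mu_Qe^{-|z'_Q|^2/(CJ)}+J^{-1/100}\lesssim\epsilon J^{3/2}+J^{-1/100}.$$
By (T3), there is no alarm before any fixed time once $\epsilon$ is small. Summing over dyadic $J$ gives
$$\limsup_{\epsilon\to0}\mathbb P(\text{an alarm before }\eta K)\lesssim\eta^{3/2}.\tag{5}$$

*Step 2: deleting exceptional points.* Fix $\eta$ and $R$, and restrict each $\mathcal T_c$ to the window $\eta K\le k\le tK$, $|z|\le R\sqrt K$. Constants may now depend on $\eta,t,R$. The window meets boundedly many dyadic ranges, all with $J\asymp K$. Each of its points is visited with probability $O(K^{-d/2})$, so we may delete any $o(K^{d/2})$ points.

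By Lemma 3, and because there are $o(K^{d/2})$ cells, we may delete points until
$$\#\mathcal T_Q\le\mu_Q\lesssim|Q|K^{-1/2}\tag{6}$$
for every cell meeting the window.

Letting $\sigma=1/J\to0$ in (T2) shows that $\pi$ is orthogonal to no nonzero integer vector. Since $m\ge3$, it is not in the span of two members of $\mathcal C$. Hence the $\xi_c$ are pairwise nonparallel. The points of $\mathcal T_c$ with $|\xi_{\tilde c}\cdot z|\le K^{1/3}$ for some $\tilde c\ne c$ therefore occupy a vanishing fraction of the cells, and we delete them too.

*Step 3: absence of clusters.* We claim that, after $o(K^{d/2})$ further deletions, every retained point $x=(k,z)$ satisfies
$$\sum_{\tilde x:\ 0<\tilde k-k\le\delta K}\bar g(\tilde x-x)\le C\sqrt\delta+o(1),\tag{7}$$
uniformly in $x$. The sum is over retained points $\tilde x=(\tilde k,\tilde z)$ of all the sets $\mathcal T_{\tilde c}$. Write $\tilde x-x=(j,v)$.

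First take gaps $j>\sqrt K$, in dyadic ranges $[j_0,2j_0)$. By (6), such a range contains $\lesssim(a+j_0)j_0^{(d-1)/2}K^{-1/2}$ retained points with $\tilde z'$ in any given cube of side $\sqrt{j_0}$. It therefore contributes $\lesssim(a+j_0)(Kj_0)^{-1/2}$. The total is $\lesssim1/h+\sqrt\delta$.

Now take gaps $j\le\sqrt K$. If $x\in\mathcal T_c$ and $\tilde x\in\mathcal T_{\tilde c}$ with $\tilde c\ne c$, then $|v|\gtrsim K^{1/3}$, and these terms sum to $o(1)$.

Suppose both points are in $\mathcal T_c$, with $x\in\mathcal T_Q$, and put $\beta=1+|v|^2/j$. Both values of $F_c$ are $O(K^{-1/2})$, and their difference is
$$2\xi\cdot v-2z\cdot v/k+O\big((|v|^2+j)/K\big).$$
Moreover $|z/k-z'_Q/k_Q|\lesssim K^{-3/4}$ and $|v|\le\beta^{1/2}K^{1/4}$. It follows that
$$|\xi\cdot v-z'_Q\cdot v'/k_Q|\lesssim\beta K^{-1/2}.$$
This forces $|\xi\cdot v|\le C\beta\sqrt{j/K}$. For given $(j,v)$ and $k_Q$, it also confines $z'_Q$ to a slab of width $O(\beta\sqrt K/|v'|)$, and this width is $\gtrsim b$. By (6), the sum of these terms over all $x$, divided by $K^{d/2}$, is at most a constant times
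$$\sum_{(j,v)\in\mathcal L,\ 1\le j\le\sqrt K}\bar g(j,v)\min(1,\beta/|v'|)\ \mathbb I\big(|\xi\cdot v|\le C\beta\sqrt{j/K}\big).\tag{8}$$

Each term of (8) eventually vanishes, since $\xi\cdot v=\ell\cdot u\neq0$ for a nonzero integer vector $u$. The sum is dominated by the series over all $j\ge1$ with indicator $\mathbb I(|\xi\cdot v|\le C\beta j^{-1/2})$. We check that this series converges.

Consider $j\in[j_0,2j_0)$ with $j_0$ large, and let $\preceq$ allow powers of $\log j_0$. The terms with $\beta>\log^2j_0$ sum to $O(1/j_0)$. The others have $|\xi\cdot v|\lesssim j_0^{-1/3}$. By (T1), the corresponding points $(j,v')$ are separated by a distance $s\asymp j_0^{1/(3m)}$. Treating $|v'|\le s$ and $|v'|>s$ separately, their contribution is
$$\preceq j_0^{-d/2}\,\frac{j_0}s\Big\{1+\frac1s\Big(\frac{\sqrt{j_0}}s\Big)^{d-2}\Big\}\lesssim\frac1s .$$
This is summable over dyadic $j_0$. By dominated convergence, (8) tends to zero. Deleting the points $x$ whose own contribution exceeds the square root of (8) proves (7).

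*Step 4: moments.* Let $\mathcal N$ be the number of alarms at retained points. Expand $\mathbb E\binom{\mathcal N}r$ as a sum over $r$ retained points ordered in time. By the Markov property and (7), the terms with some gap at most $\delta K$ contribute $O(\sqrt\delta)+o(1)$. In the other terms, part 1 of Lemma 1 applies to every increment.

Rescale $(k,z)$ to $(k/K,z/\sqrt K)$ and give each retained point of $\mathcal T_c$ mass $\Delta p(c)K^{-d/2}$. By Lemma 3, the resulting measure converges weakly on the rescaled window to
$$\mu(ds,dz)=\sum_c p(c)|\xi_c|^{-1}|z|^2\,ds\,\sigma_c(dz),$$
where $\sigma_c$ is Lebesgue measure on $H\cap\xi_c^\perp$. Letting $\epsilon\to0$ and then $\delta\to0$, we obtain
$$\mathbb E\binom{\mathcal N}r\to\int_{s_1<\dots<s_r}\prod_{i=1}^rg_{s_i-s_{i-1}}\big(z^{(i)}-z^{(i-1)}\big)\,\mu(ds_i,dz^{(i)}),$$
with $s_0=0$ and $z^{(0)}=0$. By Kac's moment formula (Fitzsimmons and Pitman 1999), the integral equals $\mathbb E\tilde\Lambda^r/r!$, where
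$$\tilde\Lambda=\sum_cp(c)\int_\eta^t|B(s)|^2\,\mathbb I(|B(s)|\le R)\,dL_s^c .$$
Brownian local time has Gaussian tails, so $\mathbb Ee^{\tilde\Lambda}<\infty$. The Bonferroni inequalities then give $\mathbb P(\mathcal N=0)\to\mathbb Ee^{-\tilde\Lambda}$.

Finally let $R\to\infty$, using tightness of $\max_{k\le tK}|S_k|/\sqrt K$, and let $\eta\to0$, using (5). *Q.E.D.*

### 3.2 Rational targets

Suppose now that every $\pi_i$ is rational. For each $c\in\mathcal C$ with $\xi_c\ne0$, the set
$$Y_c=\{2\xi_c\cdot z+|\xi_c|^2:(k,z)\in\mathcal L\}\cap(0,\infty)$$
is an arithmetic progression of rationals. An alarm now imposes two conditions: $S_k$ must be near $\xi_c^\perp$, and $|S_k|^2/k$ must be near $Y_c$.

Accordingly, let $\mathcal M$ be the family of distinct sets
$$M=\Gamma^{-1/2}\{z\in H:\ \xi_c\cdot z=0,\ |z|^2=y\},\qquad \xi_c\neq0,\ y\in Y_c .$$
These are ellipsoids of codimension two in $H$, or pairs of points when $m=3$. Let $\varphi$ be the standard normal density on $H$, and write $\varpi=3.14159\ldots$ to avoid confusion with the target. Define
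$$\kappa=\varpi\sum_{M\in\mathcal M}\int_M\varphi ,\tag{9}$$
using $(d-2)$-dimensional surface measure, which is counting measure when $m=3$. Gaussian decay gives $0<\kappa<\infty$.

Let $W_s=e^{-s/2}\Gamma^{-1/2}B(e^s)$. This is a stationary Ornstein–Uhlenbeck process with generator $\mathcal A=\frac12(\nabla^2-z\cdot\nabla)$. Let $\rho_M$ be the distance to $M$, and put $\rho=\min_M\rho_M$.

**Lemma 4.** *For $0<\theta_0<\theta<\alpha$,*
$$\lim_{L\to\infty}\mathbb P\big(\rho(W_s)>e^{s-\alpha L}\text{ for all }s\in[\theta_0L,\theta L]\big)=\Big(\frac{\alpha-\theta}{\alpha-\theta_0}\Big)^\kappa .$$

**proof:** The sets $M$ are dilations, by factors at least one, of finitely many compact submanifolds of codimension two. So there is $r_0\in(0,1)$ such that $\rho_M$ is smooth on $\{0<\rho_M<2r_0\}$, with $|\nabla\rho_M|=1$ and $\nabla^2\rho_M=1/\rho_M+O(1)$ uniformly in $M$.

Choose a smooth nonincreasing function $f$ on $(0,\infty)$ with $f(r)=\log(1/r)$ for $r\le r_0/2$ and $f(r)=0$ for $r\ge r_0$. Put $\psi=\sum_Mf(\rho_M)$, a locally finite sum. Off $M$ we have $|\mathcal Af(\rho_M)|\lesssim(1+|z|)/\rho_M$, so $\psi$ and $\mathcal A\psi$ are integrable against $\varphi$. Since $\varphi\mathcal A=\frac12\operatorname{div}(\varphi\nabla\,\cdot\,)$, the divergence theorem gives
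$$\int\varphi\,\mathcal Af(\rho_M)=\lim_{r\to0}\frac1{2r}\int_{\rho_M=r}\varphi=\varpi\int_M\varphi .$$
Thus $\int\varphi\,\mathcal A\psi=\kappa$. The ergodic theorem, with the uniform integrability of ergodic averages, yields
$$\mathbb E\sup_{s\le\alpha L}\Big|\int_0^s\{\mathcal A\psi(W_u)-\kappa\}\,du\Big|=o(L).\tag{10}$$

Let $\Theta_L$ be the first $x\ge\theta_0$ with $\psi(W_{xL})\ge(\alpha-x)L$, so that $\Theta_L\le\alpha$. Apply Itô's formula to $\psi(W)$ between times $\theta_0L$ and $(\theta\wedge\Theta_L)L$. The stopped local martingale is bounded by $\alpha L+\int_0^{\alpha L}|\mathcal A\psi(W_u)|\,du$, so it has mean zero. Divide by $L$, and use (10) and the bound $\mathbb E\psi(W_s)=O(1)$ at deterministic times. We obtain
$$\mathbb E\big[(\alpha-\Theta_L)\,\mathbb I(\Theta_L\le\theta)\big]=\kappa\,\mathbb E[\theta\wedge\Theta_L-\theta_0]+o(1).$$
Hence the distribution function $\Psi$ of any weak limit of $\Theta_L$ satisfies $\Psi(\theta_0)=0$ and
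$$(\alpha-x)\,d\Psi(x)=\kappa\{1-\Psi(x)\}\,dx\qquad\text{on }[\theta_0,\alpha).$$
The unique solution is $1-\Psi(\theta)=\{(\alpha-\theta)/(\alpha-\theta_0)\}^\kappa$.

It remains to compare $\psi$ with $\log^+(1/\rho)$. With probability tending to one, $|W_s|\le\log L$ for all $s\le\alpha L$, so only $O(\log^2L)$ sets $M$ matter. Two of them with different values of $y$ are at distance $\gtrsim1/\log L$. Two with the same $y$ lie in different hyperplanes. The set of points within $2L^{-4}$ of both then has volume at most $L^{-12}$ times a power of $\log L$, and it is empty if $d=2$.

A union bound shows that, with probability tending to one, $W$ avoids all these sets on a time grid of mesh $L^{-10}$ in $[0,\alpha L]$. Also with probability tending to one, it moves less than $L^{-4}$ between grid points. Then at each time at most one $\rho_M(W_s)$ is below $L^{-4}$, and
$$\psi(W_s)=\log^+(1/\rho(W_s))+O(\log^3L).$$
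The lemma follows because the limit found above is continuous in $\alpha$. *Q.E.D.*

**Theorem 2.** *Let $\pi$ be rational, and let $q$ be the probability that there is no tie. For $0<\theta<1$,*
$$\lim_{\epsilon\to0}\mathbb P(\tau_\epsilon>\epsilon^{-\theta})=q\,\min\{1,(3-3\theta)^\kappa\}.$$
*We have $q\to1$ as $k_0\to\infty$. If $n=1$ and all $p_{ii}>0$, then $q>0$ for every $k_0$.*

*On the event of a tie, $\tau_\epsilon$ stays bounded as $\epsilon\to0$. Whenever $q>0$, conditionally on no tie,*
$$\frac{\log\tau_\epsilon}{\log(1/\epsilon)}\xrightarrow{\mathcal D}\frac{2+\Xi}3,\qquad\Xi\sim\operatorname{Beta}(1,\kappa).$$

**proof:** A tie is an alarm for every $\epsilon$, so the upper limit of the probability is at most $q$. By monotonicity it suffices to treat $2/3<\theta<1$. A batch with $\xi_c=0$ gives no alarm while $k+1\le1/\epsilon$, so such batches can be ignored.

Put $L=\log(1/\epsilon)$, fix a small $\eta>0$, and let $\tau'$ be the first alarm $k\ge\epsilon^{-2/3+\eta}$.

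*Step 1: early alarms.* Let $J\le\epsilon^{-2/3}$. Consider points of $\mathcal T_c$ with $J\le k<2J$ and $|z|\le J^{1/2}\log J$. They satisfy $|\xi_c\cdot z|\preceq1$. Since $G\mathbb Z^m$ is discrete, there are $\preceq J^{(d-1)/2}$ possible values of $z$.

For each such $z$, condition (1) confines $1/k$ to an interval of length $4\epsilon$, which leaves $O(1+\epsilon J^2)$ values of $k$. By Lemma 1,
$$\mathbb P(\text{an alarm in }[J,2J))\preceq J^{-1/2}+\epsilon J^{3/2}.\tag{11}$$
The same count bounds the probability of a tie in $[J,2J)$ by $\preceq J^{-1/2}$ for every $J\geq2$. Hence $q\to1$ as $k_0\to\infty$.

*Step 2: an alarm requires a close approach.* In this step $\preceq$ allows powers of $L$. With probability tending to one, the coupling error in Lemma 1 is at most $L^2$ up to time $1/\epsilon$, and $|S_k|\le L\sqrt k$ throughout.

On this event, suppose that $k\in[\epsilon^{-2/3+\eta},\epsilon^{-\theta}]$ is an alarm with $D_k=c$. Put $y=2\xi_c\cdot S_k+|\xi_c|^2$. Condition (1) reads
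$$\big|y-|S_k|^2/k\big|<\epsilon(k+1)|S_k|^2/k .\tag{12}$$
Thus $y\in Y_c$ and $|\xi_c\cdot S_k|\preceq1$, while $\big||S_k|/\sqrt k-\sqrt y\big|\preceq\epsilon k$. It follows that
$$\rho(W_{\log k})\preceq\epsilon k+k^{-1/2}\le2\epsilon^{1-3\eta/2}k .$$
Lemma 4, with $\alpha=1-2\eta$ and $\theta_0=2/3-\eta$, gives
$$\liminf_{\epsilon\to0}\mathbb P(\tau'>\epsilon^{-\theta})\ge\Big(\frac{1-2\eta-\theta}{1/3-\eta}\Big)^\kappa.\tag{13}$$

*Step 3: a close approach produces an alarm.* Put $w_k=\epsilon k^{3/2}$. Call $k\ge\epsilon^{-2/3-2\eta}$ *close* if, for some $c$ and some $y\in Y_c$ with $y\le L$, the point $S_k$ is within $\epsilon^{2\eta}w_k$ of
$$\{z:\ \xi_c\cdot z=0,\ |z|^2=yk\}.$$
In this range $\epsilon^{2\eta}w_k\ge\epsilon^{-\eta}$, which far exceeds the coupling error. So, outside an event of vanishing probability, if $\rho(W_s)\le\epsilon^{1+3\eta}e^s$ for some $s\in[(2/3+2\eta)L,\theta L]$, then $\lceil e^s\rceil$ is close.

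The first close index is a stopping time for the chain. Condition on the past at this index $k\le\epsilon^{-\theta}+1$, fix corresponding $c$ and $y$, and put $j=\lceil\epsilon^{2\eta}w_k^2\rceil$. Then $\epsilon^{-4\eta}\le j\le k$. The process
$$\zeta_i=2\xi_c\cdot S_{k+i}+|\xi_c|^2-y$$
has bounded steps and starts at $o(\sqrt j)$. It takes values in the discrete group $\{2\xi_c\cdot z:(i,z)\in\mathcal L\}$. After diffusive rescaling it converges to a nondegenerate Brownian motion started at zero. The number of its sign changes before time $j/2$ therefore tends to infinity in probability, uniformly in the conditioning.

At a sign change, $\zeta_i$ belongs to a fixed finite set. Because $\pi$ is rational, $\mathcal L$ contains a point $(i_0,0)$ with $i_0\ge1$. By part 1 of Lemma 1, any given spatial displacement in $\mathcal L$, followed by the batch $c$, therefore has positive probability from every state. So from each sign change the process reaches zero and continues with batch $c$, within a bounded time, with probability bounded below.

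By the strong Markov property, with probability tending to one there is $k'\in[k,k+j]$ such that
$$2\xi_c\cdot S_{k'}+|\xi_c|^2=y,\qquad D_{k'}=c .$$
Also with probability tending to one, $S$ moves at most $L\sqrt j=o(w_k)$ during $[k,k+j]$. Moreover $\sqrt{yk'}-\sqrt{yk}\le\sqrt{Lj}=o(w_k)$. Since $y$ is bounded away from zero,
$$|S_{k'}|^2/k'=y\{1+o(\epsilon k)\}.$$
So (12) holds at $k'$, and $k'\le3\epsilon^{-\theta}$ is an alarm. Lemma 4, with $\alpha=1+3\eta$ and $\theta_0=2/3+2\eta$, now gives
$$\limsup_{\epsilon\to0}\mathbb P(\tau'>3\epsilon^{-\theta})\le\Big(\frac{1+3\eta-\theta}{1/3+\eta}\Big)^\kappa.\tag{14}$$

*Step 4: combining the bounds.* Bounds (13) and (14) also hold conditionally on any fixed initial segment of the chain, because such a segment changes the coupling only by a bounded amount. For fixed $J$ and small $\epsilon$, the alarms in $[k_0-1,J)$ are exactly the ties. By (11), an alarm in $[J,\epsilon^{-2/3+\eta})$ has probability $O(J^{-1/3})+o(1)$. Hence
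$$\mathbb P(\tau_\epsilon>\epsilon^{-\theta})=\mathbb P(\text{no tie before }J,\ \tau'+1>\epsilon^{-\theta})+O(J^{-1/3})+o(1).$$
Apply the conditional forms of (13) and (14), absorbing constant factors into an arbitrarily small change of $\theta$. Letting $\eta\to0$ and then $J\to\infty$ proves the limit formula.

*Step 5: positivity of $q$.* Let $n=1$ and all $p_{ii}>0$, and index the batches by states. Then $\xi_i\cdot\xi_j=-1/(m\pi_i\pi_j)<0$ for $i\ne j$. With positive probability the chain spends its first $k_1$ steps in its initial state $i$, and $V$ increases strictly during that time. Condition on this event.

With probability tending to one as $k_1\to\infty$, we have $S_k=k_1\xi_i+o(k_1)$ for all $k\in[k_1,2k_1^{7/4}]$. In that range $F_i(k,S_k)>0$ and $F_j(k,S_k)<0$ for $j\ne i$, so there is no tie.

For $J\ge k_1^{7/4}$, repeat the count of Step 1 in the ball of radius $J^{1/2}\log J$ about $k_1\xi_i$. There $|z|^2/k\preceq J^{1/7}$, so a tie in $[J,2J)$ has conditional probability $\preceq J^{-5/14}$. The sum over dyadic $J$ tends to zero as $k_1\to\infty$. Thus $q>0$. *Q.E.D.*

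## 4. APPLICATIONS

### 4.1 Application 1: slowing down a sampler

Let $\pi$ be typical, and write $T(P)$ for the limit in Theorem 1. For independent runs of two samplers,
$$V^{(\epsilon)}_{1,2}\xrightarrow{\mathcal D}n_1T(P^{(1)})\big/\big(n_2T(P^{(2)})\big),$$
with independent numerator and denominator. The measure of efficiency thus remains random however small the tolerance.

Consider the lazy version $P_\gamma=(1-\gamma)I+\gamma P$ of a sampler, where $0<\gamma\le1$. It does nothing on a fraction $1-\gamma$ of its iterations.

**Corollary.** *Let $\pi$ be typical. As $\gamma\to0$, $\gamma^{-1/3}T(P_\gamma)$ converges in distribution to a positive, finite random variable. Consequently, if algorithm 1 is $P_\gamma$ and algorithm 2 is any fixed sampler as in Section 2, including independent sampling from $\pi$, then*
$$\lim_{\gamma\to0}\lim_{\epsilon\to0}\mathbb P\big(V_{1,2}^{(\epsilon)}<1\big)=1 .$$

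**proof:** Let $\Sigma_0=\operatorname{diag}(\pi)-\pi\pi^\top$. Since $I-P_\gamma=\gamma(I-P)$, the asymptotic covariance of the lazy chain is $(\Sigma+\Sigma_0)/\gamma-\Sigma_0$. So $\gamma\Gamma_\gamma$ has a positive definite limit. The batch law converges to the law with mass $\pi_i$ on the batch consisting of $n$ copies of state $i$.

Multiplying $\Gamma$ by $\lambda$ multiplies $\Lambda_1$ by $\sqrt\lambda$. By Tanaka's formula, the law of $\Lambda_1$ is continuous in the batch law and in the positive definite matrix $\Gamma$. Hence $\sqrt\gamma\,\Lambda_1$ has a positive, finite limit in distribution. Both claims follow from $T=(\mathcal E/\Lambda_1)^{2/3}$. *Q.E.D.*

When $P$ is independent sampling and $n=1$, the relation is exact. Laziness multiplies every asymptotic variance by $\lambda=(2-\gamma)/\gamma$ and leaves $p(c)$ unchanged, so
$$T(P_\gamma)\stackrel{\mathcal D}=\lambda^{-1/3}T(P).$$
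A sampler that needs eight times as many draws for the same accuracy is stopped, in the limit, in half the time.

### 4.2 Application 2: three equally likely states

For any rational target, take two independent runs with $q_1,q_2>0$ and condition on the absence of ties. Theorem 2 gives
$$\frac{\log V_{1,2}^{(\epsilon)}}{\log(1/\epsilon)}\xrightarrow{\mathcal D}\frac{\Xi_1-\Xi_2}3,\qquad\mathbb P\big(V_{1,2}^{(\epsilon)}<1\mid\text{no ties}\big)\to\frac{\kappa_1}{\kappa_1+\kappa_2}.\tag{15}$$
The second limit holds because $-\log(1-\Xi_i)$ is exponential with rate $\kappa_i$. Even two runs of the same sampler are rated as differing by a power of $1/\epsilon$.

Take $\pi=(1/3,1/3,1/3)$ and $n=1$, so that $V_t$ is a constant multiple of Pearson's statistic. For the lazy independent sampler, $\Gamma=3\lambda I$ on $H$. The three steps are $\xi_i=3e_i-\mathbf 1$, where $e_i$ is the $i$th unit vector, and each $Y_c$ equals $\{6,12,18,\dots\}$. For every $j\ge1$, the sets in $\mathcal M$ thus contain six points of squared norm $2j/\lambda$. By (9),
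$$\kappa=3\sum_{j\ge1}e^{-j/\lambda}=\frac3{e^{1/\lambda}-1}.$$
Independent sampling has $\kappa=3/(e-1)\approx1.75$. The sampler that idles half the time has $\lambda=3$ and $\kappa\approx7.58$. By (15), in the absence of ties it is declared more efficient than independent sampling with limiting probability about $0.81$.

## 5. CONCLUSION

For small tolerances, the relative difference rule waits for a chance near-coincidence between two values of $V$. Its run length is $o(\epsilon^{-1})$ in probability in both cases studied, and the form of the limit law is decided by the arithmetic of $\pi$. For typical targets the limit does not involve the initial distribution. For rational targets the initial distribution enters only through the probability of a tie. Section 4 shows that the ratio of run lengths can order samplers in the direction opposite to their asymptotic variances.

The closest earlier result is that of Pène, Saussol, and Zweimüller (2013). For a centred walk on the line with finite variance satisfying Cramér's condition, they show that the time to enter a fixed interval of radius $\epsilon$, given no exact hit of its centre, is of order $\epsilon^{-2}$. The limit is a multiple of the squared ratio of an exponential to a normal variable. The form of Theorem 1, an exponential variable divided by a local time, and the separation of exact ties both have their precedent there. Cramér's condition fails for every walk with finitely many steps, and Theorem 2 shows that in our problem some arithmetic hypothesis must replace it. Logarithmic time scales for hitting small planar sets go back to Spitzer (1958) and Erdős and Taylor (1960), and appear in Pène and Saussol (2009). In Theorem 2 they arise in every dimension, because rationality turns one constraint into two. The linearization in Lemma 3 is a standard device for counting lattice points near curved surfaces (Huxley 1996; Beresnevich and Yang 2023).

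The results have several limitations. We keep $m$ and $n$ fixed and give no rate of convergence. The theorems therefore do not describe the numerical experiments of Cosma and Asgharian, where the state space is much larger than the run. We have not treated $m=2$, or the null set of targets that are neither typical nor rational. Positivity of $q$ is proved only in the cases listed in Theorem 2. It would be interesting to describe the passage between the two limit laws when $\pi$ approaches a rational point as $\epsilon\to0$.
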